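\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\LB}{\mathit{LB}}
\newcommand{\runin}[1]{\vspace{0.05in}\noindent\textbf{#1}}

\title{A Short Proof of the Guarantee for Competitive Influence Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A company that starts a viral marketing campaign after its rival must choose $k$
seed nodes that do well against the rival's seeds. For the \emph{General
Competitive Independent Cascade (GCIC)} model, Lin and Lui showed how to find a
$(1-1/e-\epsilon)$-approximate choice with probability at least $1-n^{-\ell}$ in
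expected time $O(c(k+\ell)(m+n)\log n/\epsilon^2)$, where $c$ depends on the
propagation model. We give a short proof. Its one probabilistic step is a
gambler's ruin estimate that compares each poor seed set directly with an
optimal one, whenever sampling stops. It then suffices to sample until some node
has been scanned $4(k+\ell)\ln n/\epsilon^2$ times. No influence is ever
estimated, and the time bound follows by counting and holds on every run. The
same estimate proves the guarantee for Lin and Lui's own algorithm with its
parameters unchanged.
\end{abstract}

\section{\bf Introduction}\label{sec:intro}

Viral marketing gives a product to a few users of a social network and relies on
them to spread it. Kempe et al.~\cite{kempe} posed the choice of these users as
the \emph{influence maximization} problem. In \emph{Competitive Influence
Maximization (CIM)}, a rival has already placed its seeds, and we want $k$ seeds
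that win as many nodes as possible when both products spread at once.

Lin and Lui~\cite{linlui} treated a whole class of competitive models with one
algorithm, TCIM. Their main theorem says that, on a network with $n$ nodes and
$m$ edges, it finds a $(1-1/e-\epsilon)$-approximate solution with probability
at least $1-n^{-\ell}$, in expected time $O(c(k+\ell)(m+n)\log n/\epsilon^2)$.
TCIM runs the greedy algorithm on random samples. Its analysis asks for enough
samples to estimate the influence of every set of $k$ nodes. That number depends
on the unknown optimum, and most of the work goes into finding it and relating
it to the cost of a sample.

We show that such estimates are unnecessary. The greedy algorithm can return a
poor set only if that set has done unexpectedly well against an optimal set on
the same samples. Once the best observed score is large, this is unlikely,
however many samples it took to get there.

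\runin{Contributions.}
\begin{itemize}
\item We prove the statement just made by one application of Markov's inequality
per set (Lemma~\ref{lem:main}).
\item We deduce the guarantee of \cite{linlui} for every GCIC model, with a
one-loop algorithm and a worst-case time bound (Theorem~\ref{thm:main}). The
only result quoted is the $1-1/e$ bound for the greedy algorithm.
\item We deduce the same guarantee for TCIM exactly as specified in
\cite{linlui} (Theorem~\ref{thm:tcim}), without the estimation theorem that
\cite{linlui} takes from \cite{tim}.
\item We note that $c=O(1)$ is attainable in all three models studied in
\cite{linlui}, where the values given are $O(1)$, $O(k)$ and $O(kn)$.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem}
states the problem. Section~\ref{sec:proof} contains the whole of the main
proof. Sections~\ref{sec:tcim} and~\ref{sec:models} are independent supplements
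on TCIM and on the three models. Section~\ref{sec:comparison} compares the proof
with earlier ones, and Section~\ref{sec:conclusion} concludes.

\section{\bf Background and Related Work}\label{sec:related}

\runin{Single Source Influence Maximization.}
Reverse sampling is due to Borgs et al.~\cite{borgs}, who sample until the total
work reaches a budget. TIM~\cite{tim} and IMM~\cite{imm} instead compute a lower
bound on the optimum and derive a sample size from it. Chen~\cite{chen} found
that the analysis of IMM applies a bound for fixed sample sizes at a random one,
and gave two repairs. Recently Seddighin~\cite{seddighin} and
Zhang~\cite{zhang} removed the factor $k$ from the single source running time,
in Zhang's case with $\epsilon^{-3}$ in place of $\epsilon^{-2}$. We do not
pursue that improvement.

\runin{Competitive Influence Maximization.}
Bharathi et al.~\cite{bharathi}, Carnes et al.~\cite{carnes} and Budak et
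al.~\cite{budak} introduced cascade models with competing sources. The GCIC
model, and the samples and scores used below, are those of Lin and
Lui~\cite{linlui}, who later allowed partial knowledge of the rival's
seeds~\cite{linlui2}.

\runin{Stopping Rules.}
Sampling until a sum reaches a threshold is the method of Dagum et
al.~\cite{dagum}. Nguyen et al.~\cite{bct} apply it to the coverage of the
greedy solution. Closest to our rule are the thresholds on per-node counts used
by Cohen et al.~\cite{skim}, where they also limit the search work, and by Yang
et al.~\cite{yang}. Thus the rule itself is not new. Exponential
supermartingales~\cite{ville} and sequential comparison of each candidate with
the best one~\cite{paulson} are classical too. Our contribution is to apply such
a comparison to the greedy output, in place of the usual estimation argument.

\section{\bf Competitive Influence Maximization Problem}\label{sec:problem}

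\subsection{General Competitive Independent Cascade Model}

We use the model of \cite{linlui}. Let $G=(V,E)$ be a directed graph with
$n\ge2$ nodes and $m$ edges of unit length, and let $d^-(u)$ be the in-degree of
$u$. Source $A$ has a known seed set $S_A$. Source $B$ chooses a seed set
$S\subseteq U:=V\setminus S_A$.

Each edge $e_{uv}$ is \emph{active} independently with probability $p_{uv}$. Let
$g$ be the graph of active edges and $d_g$ its directed distance, which is
$+\infty$ when there is no path. A node that no seed reaches in $g$ stays
uninfluenced. Any other node adopts the source of one of its nearest seeds. A
specific model supplies the rule for ties, which may be random. The rule is
required to make each node's probability of adopting $B$ a monotone submodular
function of $S$, on every input. We write $\sigma(S)$ for the expected number of
nodes that adopt $B$.

\subsection{Problem Definition}

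\begin{definition}[CIM problem]
Given $G$, a GCIC model, $S_A$ and $1\le k\le|U|$, maximize $\sigma(S)$ over the
$k$-element subsets of $U$, which we call $k$-sets.
\end{definition}

Fix an optimal $k$-set $S^*$ and let $\OPT=\sigma(S^*)$. Throughout, $\ell>0$,
$0<\epsilon\le1$, and
\[
\rho=1-1/e,\qquad \gamma=\rho-\epsilon .
\]
A $k$-set $S$ is \emph{bad} if $\sigma(S)<\gamma\,\OPT$. The goal is to return a
bad set with probability at most $n^{-\ell}$. Arithmetic operations and random
draws take unit time.

\section{\bf Proposed Proof of the Guarantee}\label{sec:proof}

\subsection{Basic Definitions and High Level Idea}

\begin{definition}[Instance and score \cite{linlui}]
For a root $r$ and an active graph $g$, the \emph{instance} $R=(V_R,E_R)$
consists of the nodes $u$ that reach $r$ with $d_g(u,r)\le d_g(S_A,r)$, together
with all their shortest paths to $r$. The \emph{score} $f_R(S)$ is the
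probability, given $g$, that $r$ adopts $B$ when $B$ uses the seed set $S$.
\end{definition}

Instances are called Reverse Accessible Pointed Graphs in \cite{linlui}. As in
that paper, scores are evaluated from $R$ alone, which contains all nearest
seeds of $r$ and their shortest paths to $r$.

A \emph{random instance} has a random $g$ and an independent root, uniform in
$U$. We build it by breadth-first search backwards from $r$, testing edges as we
meet them. The search \emph{scans} a node, that is, examines its incoming edges,
exactly when the node lies in
\[
X_R=\{u: d_g(u,r)<d_g(S_A,r)\}\subseteq U .
\]
The search time and the size $|V_R|+|E_R|$ are therefore both
$O(1+\sum_{u\in X_R}d^-(u))$. We need three facts.
\begin{itemize}
\item[(F1)] \emph{$f_R$ is monotone and submodular with values in $[0,1]$, and
$f_R(\emptyset)=0$.} This is the model's requirement for the input $g$ with all
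edge probabilities $1$.
\item[(F2)] \emph{$\E[f_R(S)]$ is proportional to $\sigma(S)$.} It equals
$\sigma(S)/|U|$, since only nodes of $U$ can adopt $B$.
\item[(F3)] \emph{If $u\in X_R$, then $f_R(\{u\})=1$.} Indeed, $u$ is then the
only nearest seed of $r$.
\end{itemize}

Given instances $R_1,\dots,R_\tau$, put
\[
F(S)=\sum_{i\le\tau}f_{R_i}(S),\qquad H=\max_{k\text{-sets }S}F(S).
\]
\emph{Node selection} starts from the empty set and, $k$ times, adds a new node
of $U$ with the largest marginal gain in $F$. By (F1), $F$ is monotone and
submodular with $F(\emptyset)=0$. For any such function, the output $S_B$
satisfies~\cite{nwf}
\begin{equation}\label{eq:greedy}
F(S_B)\ge\rho H .
\end{equation}
As in \cite{linlui}, the parameter $c\ge1$ is the model's cost of working with
scores. On instances of total size $s$, initializing and updating the marginal
gains, or evaluating $F$ on one set, takes time $O(cs)$. Node selection thus
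takes time $O(cs+kn)$.

The idea of the proof is as follows. On average a bad set earns less than
$\gamma$ times the score of $S^*$, but by \eqref{eq:greedy} it is selected only
if it has earned at least $\rho$ times that score. A gambler who bets on the bad
set and against $S^*$ in every instance has no expected gain, yet is
exponentially rich in $H$ whenever the set is selected.

\subsection{Node Selection}

\begin{lemma}\label{lem:main}
Draw independent random instances one at a time, deciding when to stop from the
instances already seen, so that their number $\tau$ is bounded. Let $S_B$ be the
output of node selection on them. Then, for every fixed $T\ge0$,
\[
\Pr[S_B\text{ is bad and }H\ge T]\le\binom nk e^{-\epsilon^2T/4}.
\]
\end{lemma}

\begin{proof}
We may assume $\gamma>0$, as otherwise no set is bad. Fix a bad set $S$, let
$\delta=\epsilon/2$, and define
\[
W=(1+\delta)^{F(S)}\,(1-\delta)^{\gamma F(S^*)} .
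\]
Before any instance is drawn, $W=1$. A new instance $R$, with $x=f_R(S)$ and
$y=\gamma f_R(S^*)$, multiplies $W$ by
\[
(1+\delta)^x(1-\delta)^y\le(1+\delta x)(1-\delta y)\le1+\delta(x-y),
\]
by Bernoulli's inequality for $x,y\in[0,1]$. Since $S$ is bad, (F2) gives
$\E[x]\le\E[y]$. So, given the past, each step either multiplies $W$ by a factor
of mean at most $1$ or, if we have stopped, leaves it alone. As $\tau$ is
bounded, the final value has $\E[W]\le1$.

Now suppose that $S_B=S$ and $H\ge T$. Then $F(S)\ge\rho H$ and $F(S^*)\le H$,
so
\begin{align*}
\ln W&\ge H\big[\rho\ln(1+\delta)+(\rho-\epsilon)\ln(1-\delta)\big]\\
&=H\big[\rho\ln(1-\delta^2)-\epsilon\ln(1-\delta)\big]\\
&\ge H(-\delta^2+\epsilon\delta)\ \ge\ \epsilon^2T/4 .
\end{align*}
Here we used $-\ln(1-\delta)\ge\delta$, and
$\ln(1-\delta^2)\ge-\delta^2/(1-\delta^2)$ with $1-\delta^2\ge3/4>\rho$. By
Markov's inequality, this event has probability at most $e^{-\epsilon^2T/4}$.
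Summing over the at most $\binom nk$ bad sets completes the proof.
\end{proof}

\subsection{The Algorithm as a Whole}

It remains to make $H$ large. By (F3), one often scanned node is enough.

\begin{algorithm}[htb]
\small
\caption{CountAndSelect $(G,S_A,k,\ell,\epsilon)$}\label{algo:main}
\begin{algorithmic}[1]
\STATE Let $T=\lceil4(k+\ell)\ln n/\epsilon^2\rceil$. Give each node a counter
equal to $0$.
\REPEAT
\STATE Generate a random instance $R$.
\STATE Add $1$ to the counter of each node in $X_R$.
\UNTIL{some counter equals $T$}
\RETURN the output of node selection on these instances.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under any GCIC model, Algorithm~\ref{algo:main} returns a
$(1-1/e-\epsilon)$-approximate solution with probability at least $1-n^{-\ell}$.
Every run takes time $O(c(k+\ell)(m+n)\log n/\epsilon^2)$.
\end{theorem}

\begin{proof}
No node is scanned more than $T$ times, and every instance scans its root. Hence
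there are at most $nT$ instances and at most $mT$ edge examinations. The total
time is $O(c(m+n)T+kn)$, which is the stated bound because $k\le T$.

When the loop ends, some node $u$ has been scanned $T$ times. By monotonicity
and (F3), $H\ge F(\{u\})\ge T$. So Lemma~\ref{lem:main} bounds the probability
of a bad output by $n^ke^{-\epsilon^2T/4}\le n^{-\ell}$.
\end{proof}

\section{\bf Analyzing TCIM with Its Original Parameters}\label{sec:tcim}

Theorem~\ref{thm:main} shows that the estimation and refinement steps of TCIM
can be dropped. Lemma~\ref{lem:main} also gives the theorem of \cite{linlui}
with those steps left in.

\runin{The algorithm.}
TCIM draws roots uniformly from $V$. This only changes the constant in (F2), to
$\E[f_R(S)]=\sigma(S)/n$, so Lemma~\ref{lem:main} still holds. Let
$m'=\sum_{u\in U}d^-(u)$. TCIM presupposes $m'>0$; otherwise every $k$-set is
optimal. Let $w(R)$ be the total in-degree of the nodes $u\in U$ with
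$f_R(\{u\})=1$, and put
\begin{align*}
\alpha(R)&=1-(1-w(R)/m')^k,\qquad \ell'=\ell+\ln3/\ln n,\\
L&=6\ell'\ln n+6\ln\log_2n,\\
\epsilon'&=5\sqrt[3]{\ell'\epsilon^2/(\ell'+k)},\quad
\lambda'=(2+\epsilon')\ell'n\ln n/\epsilon'^2,\\
\Lambda&=\ell'\ln n+\ln\tbinom nk+\ln2,\quad
\lambda=(8+2\epsilon)n\Lambda/\epsilon^2 .
\end{align*}
There are three steps. Each batch of instances is fresh, and batch sizes are
rounded up.
\begin{enumerate}
\item In round $i=1,\dots,\lfloor\log_2n\rfloor-1$, let $s_i$ be the sum of
$\alpha$ over $\theta_i=2^iL$ instances. If $s_i>\theta_i/2^i$, stop with
$\LB_e=ns_i/(2\theta_i)$. If no round stops, let $\LB_e=1$.
\item Run node selection on the instances of step 1. Let $s'$ be the total score
of its output on $\theta'=\lambda'/\LB_e$ instances, and let
$\LB_r=\max\{\LB_e,\ ns'/((1+\epsilon')\theta')\}$.
\item Return the output of node selection on $\lambda/\LB_r$ instances.
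\end{enumerate}

We use the Chernoff bounds~\cite{dp} in the following form. If $s$ is a sum of
independent $[0,1]$ variables, $M\ge\E[s]$ and $\eta>0$, then
\begin{align}
\Pr[s\ge(1+\eta)M]&\le e^{-\eta^2M/(2+\eta)},\label{eq:up}\\
\Pr[s\le\E[s]/2]&\le e^{-\E[s]/8}.\label{eq:down}
\end{align}

\begin{theorem}[Lin and Lui]\label{thm:tcim}
The output of TCIM is bad with probability at most $n^{-\ell}$, and its expected
running time is $O(c(k+\ell)(m+n)\log n/\epsilon^2)$.
\end{theorem}

\begin{proof}
Let $a=\E[\alpha(R)]$. We first recall from \cite{tim,linlui} what $a$ measures.
Draw $k$ nodes of $U$ independently with probabilities $d^-(u)/m'$. With
probability $\alpha(R)$ one of them has score $1$ in $R$, so $a\le\OPT/n$. By
(F3), $w(R)$ counts every examined edge, including those into the root when the
root is in $U$. Hence $m'/n\le\E[w(R)]\le m'a$. In particular $a\ge1/n$, and an
instance has expected size and search time $O(1+m'a)=O((m+n)a)$.

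\emph{Approximation.} Round $i$ can produce $\LB_e>\OPT$ only if $s_i>2M$, where
$M=\max\{L/2,\theta_ia\}$. By \eqref{eq:up}, this happens in some round with
probability at most $e^{-L/6}\log_2n=n^{-\ell'}$. Given an outcome of step 1
with $\LB_e\le\OPT$, apply \eqref{eq:up} with $\eta=\epsilon'$ and
$M=\theta'\OPT/n\ge\lambda'/n$. It shows that $\LB_r>\OPT$ has probability at
most $n^{-\ell'}$.

Now fix an outcome of steps 1 and 2 with $\LB_r\le\OPT$, and let
$T=4\Lambda/\epsilon^2$. In step 3 we have $\E[F(S^*)]\ge\lambda/n\ge2T$, so
\eqref{eq:down} gives $\Pr[H<T]\le e^{-\Lambda}$. By Lemma~\ref{lem:main}, the
output is bad with probability at most
$(1+\binom nk)e^{-\Lambda}\le n^{-\ell'}$. The three error terms add up to
$3n^{-\ell'}=n^{-\ell}$.

\emph{Time.} Let $K=(k+\ell)\ln n/\epsilon^2$. Then $L$, $\lambda/n$ and
$\lambda'/n$ are $O(K)$, the last because
$\ell'\epsilon^2/(\ell'+k)\le\epsilon'^2\le25$. If step 1 runs $I$ rounds, then
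$\LB_r\ge\LB_e\ge n/2^{I+2}$, so TCIM draws $O(2^IK)$ instances in all.

Let $j$ be the least integer with $2^ja\ge2$. In a round $i\ge j$ we have
$\E[s_i]\ge2\theta_i/2^i\ge2L>12$, so by \eqref{eq:down} the round fails to stop
with probability less than $1/4$. Thus $\Pr[I\ge j+t]\le4^{-t}$ for $t\ge0$, and
$\E[2^I]\le2^{j+1}<8/a$. Whether an instance is drawn depends only on earlier
ones. The expected total size and search time are therefore
$O(K/a)\cdot O((m+n)a)=O(K(m+n))$. Each instance takes part in one selection or
one evaluation, so the expected time is $O(cK(m+n)+kn)=O(cK(m+n))$.
\end{proof}

\section{\bf Analyzing Three Propagation Models}\label{sec:models}

The proof of Theorem~\ref{thm:main} uses scores only through (F1)--(F3). Suppose
that, in time linear in the size of $R$, we can draw a set $C_R$ with
$X_R\subseteq C_R\subseteq V_R\cap U$ and
\begin{equation}\label{eq:cover}
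\Pr[S\cap C_R\ne\emptyset\mid R]=f_R(S)\quad\text{for all }S\subseteq U .
\end{equation}
The indicator of $S\cap C_R\ne\emptyset$ then satisfies (F1)--(F3) and may
replace $f_R(S)$. A set $C_R$ changes the marginal gains only when it is first
hit, so $c=O(1)$. We obtain $C_R$ by fixing the random tie-breaking in advance,
a familiar device (see, e.g., \cite{comic}).

\subsection{Campaign-Oblivious Independent Cascade Model}
In the version of this model~\cite{budak} used in \cite{linlui}, $B$ wins all
ties. As observed there, $C_R=V_R\cap U$ works.

\subsection{Distance-based Model}
Here the root copies a uniformly random nearest seed~\cite{carnes}. List $V_R$
by distance to the root, with each layer in uniformly random order. Let $C_R$ be
the longest prefix that avoids $S_A$; it contains $X_R$. The first seed in the
list, if there is one, is a uniformly random nearest seed. It belongs to $S$
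exactly when $S$ meets $C_R$, which gives \eqref{eq:cover}.

\subsection{Wave Propagation Model}
Call $v$ a \emph{parent} of $u$ if $e_{vu}$ is active and $v$ is one step nearer
to the seeds than $u$. In this model~\cite{carnes}, the probability that a
reached non-seed node adopts $B$ is the average of that probability over its
parents. So $f_R(S)$ is the probability that a walk from the root to successive
uniformly random parents ends in $S$. Such a walk traces a shortest path to a
nearest seed, and hence stays in $R$.

Shuffle the incoming edges of each node of $R$ independently, and list $V_R$ in
the order of a backward breadth-first search that follows these shuffled lists.
Again let $C_R$ be the longest prefix that avoids $S_A$. The search orders nodes
by distance, and within a layer by their lexicographically first shortest path
from the root. The first seed listed is therefore the end of the walk that
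always moves to the first listed parent. This walk repeats no node, so each move
is uniform given the earlier ones, and \eqref{eq:cover} follows.

\begin{corollary}
In each of these three models, Algorithm~\ref{algo:main} with the sets $C_R$
returns a $(1-1/e-\epsilon)$-approximate solution with probability at least
$1-n^{-\ell}$, in worst-case time $O((k+\ell)(m+n)\log n/\epsilon^2)$.
\end{corollary}

\section{\bf Comparison with Earlier Proofs}\label{sec:comparison}

The proofs below all use the sampling identity (F2), the greedy bound
\eqref{eq:greedy} and a union bound over seed sets, as ours does. We compare
what they need besides.

\runin{Proofs that estimate a sample size.}
Lin and Lui~\cite{linlui} prove that all $k$-sets are estimated accurately,
construct an auxiliary lower bound on $\OPT$, quote from \cite{tim} the analysis
of its estimator and of that estimator's reciprocal, relate the bound to the
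cost of an instance, and analyze a refinement. IMM~\cite{imm,chen} and Zhang's
algorithm~\cite{zhang} also combine an accuracy theorem for a given sample size
with a separately analyzed procedure for choosing that size.

\runin{Proofs that use a work budget.}
The simplest earlier argument we know is the revised one of Borgs et
al.~\cite[Section~3]{borgs}, for $S_A=\emptyset$. It bounds the expected cost of
a sample in terms of $\OPT$ (Claim~3.3), confines the random number of samples
to an interval (Lemma~3.4), and proves upper and lower tail bounds for every set
at fixed sample sizes (Lemma~3.5). It then interpolates between the ends of the
interval and transfers the errors to the greedy output (Lemma~3.6).
Seddighin~\cite[Section~4]{seddighin} presents a version with constant success
probability, which again needs a cost bound, a bound on the number of samples,
and uniform accuracy.

\runin{The present proof.}
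Section~\ref{sec:proof} has none of these steps. It does not compare the number
or the cost of the samples with $\OPT$, and it does not show that any score is
near its mean. It quotes no concentration inequality or stopping rule theorem.
The random sample size costs nothing extra, because $W$ does not involve the
number of samples.

\section{\bf Conclusion}\label{sec:conclusion}

The guarantee of Lin and Lui follows from one comparison between a bad set and
an optimal set, together with a count of how often each node is scanned. The
resulting time bound holds on every run, and the case $S_A=\emptyset$ gives the
single source bound of \cite{borgs,tim}. We make no claim about speed in
practice: when $\OPT$ far exceeds the influence of any single node,
Algorithm~\ref{algo:main} may draw more instances than TCIM. By
Lemma~\ref{lem:main}, an implementation may stop earlier, as soon as it finds
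any $k$-set with total score at least $T$.

\end{document}
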